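# Maximizing Nested Concave Functions in Fixed Dimension: The Exponents of Parametric Search Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a continuous function on the unit cube, whose $d$ variables are divided into blocks of sizes $d_1,\dots,d_b$. We call $F$ *nested concave* if, when the blocks are maximized out one at a time, each maximization is a concave problem. Suppose that $d$ is fixed, and that $F$ is evaluated by an algorithm that reads an input table and takes $T$ steps, $C$ of which are sign tests on linear functions of the point. Repeated parametric search finds $\max F$ in time $O(TC^{n-1})$, where $n=(d_1+1)\cdots(d_b+1)$. We prove that this exponent is optimal: every randomized algorithm must, in the worst case, read $\Omega(T(C/\log C)^{n-1})$ cells of the table. The bound is unconditional. The hard tables have size polynomial in $T$, and one evaluation reads only a small part of them.

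For blocks of size one we have $n=2^d$, and the upper bound also holds for polynomial tests of bounded degree. It is the running time of Toledo's algorithm for concave functions. His double exponential is therefore the true cost, up to logarithmic factors, of the more general problem that his recursion solves, even when all the tests are linear.

## 1 Introduction

Suppose that a concave function $F$ of a fixed number $d$ of variables is given by an algorithm $\mathcal A$ that evaluates it in $T$ steps, of which at most $C$ are comparisons that depend on the point. For $d=1$, Megiddo's parametric search [12] maximizes $F$ in time $O(TC)$. For linear comparisons, the method of Cohen and Megiddo [5] and of Norton, Plotkin and Tardos [15] takes time $O(TC^d)$. Toledo [17], building on [13], allowed polynomial comparisons of bounded degree. He observed that a parametric search can itself be simulated by another parametric search, and he eliminated the variables one by one. Each elimination squares the number of comparisons, and the total time is $O(TC^{2^d-1})$.

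This recursion needs much less than concavity. It suffices that $F$ is concave in the last variable, that the maximum over this variable is concave in the preceding one, and so on. The negated Rosenbrock function $-(1-x_1)^2-100(x_2-x_1^2)^2$ has this property and is not concave. More generally, the variables may be eliminated in blocks, as in a dynamic program whose stages are concave problems. We call such functions *nested concave*.

We ask whether the costs of nested searches really compound. There is reason to expect that they do not. Nesting $d$ binary searches of length $C$ costs only $C^d$ evaluations, and the repeated squaring looks like an artifact of simulating a simulation.

Our main result is that they do compound. Let the blocks have fixed sizes $d_1,\dots,d_b$, and let
$$n=(d_1+1)(d_2+1)\cdots(d_b+1).$$
A continuous nested concave function on the unit cube can be maximized in time $O(TC^{n-1})$, provided that the comparisons are linear or that all the blocks have size one (Theorem 1). This is the known technique, and we prove it in order to verify that concavity is not needed. The new result is a lower bound of $\Omega(T(C/\log C)^{n-1})$ for all sufficiently large $C\le T$ (Theorem 2). The hard functions are continuous and piecewise linear, their local maxima are all global, and they are evaluated with linear comparisons.

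The lower bound counts accesses to the input. The evaluator is one fixed program that reads its constants from a table, whose size is polynomial in $T$ but larger than $T$. The maximization algorithm knows the program, may read any cell, and may use randomness and unlimited computation. In particular the bound covers every method that runs or simulates the evaluator, including those that follow several branches at once [10, 17].

Toledo attributes the difficulty of his problem to the non-linearity of the comparisons, and asks for a better dependence on the dimension. We do not determine the best exponent for concave functions with non-linear comparisons. We show that for the wider class on which his recursion works the exponent $2^d-1$ is exactly right, and that linear comparisons already force it.

We know of no published lower bound of this kind for parametric search. The closest work concerns fixed points. Lower bounds for Tarski fixed points [8, 11] hide each comparison of an outer search behind an inner search, and gain one factor for each level of nesting. Reductions from line-following problems to nested binary search [3, 9] store vertices of the line in the coordinates of the point, as we do. Our table is a verifiable line in the sense of [1, 4], its shortcuts resemble those of a skip list [16], and hiding a maximizer in nested intervals under ever flatter functions goes back to [14]. The new ingredient is the reuse of variables. With blocks of size one, the $j$th variable controls shortcuts of $2^{j-1}$ different lengths, and so it contributes $2^{j-1}$ factors to the bound.

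Our model is the real RAM. As in [17], algebraic problems of constant size are solved in constant time. Implied constants may depend on $d$ and on the degree bound.

## 2 Maximizing Nested Concave Functions

We first define the functions and the algorithms that evaluate them. Write $x=(x_1,\dots,x_b)$, where the block $x_j=(x_{j,1},\dots,x_{j,d_j})$ ranges over $[0,1]^{d_j}$.

**Definition** For a continuous function $F\colon[0,1]^d\to\mathbb R$, let $F_b=F$ and
$$F_{j-1}(x_1,\dots,x_{j-1})=\max_{x_j}F_j(x_1,\dots,x_j).$$
We say that $F$ is *nested concave of type* $(d_1,\dots,d_b)$ if each $F_j$ is concave in $x_j$ for all fixed $x_1,\dots,x_{j-1}$.

All the $F_j$ are continuous. Type $(d)$ is ordinary concavity, and every type is contained in type $(1,\dots,1)$. We put $n_j=\prod_{i>j}(d_i+1)$, so that $n_0=n$ and $n_b=1$.

**Definition** An *evaluator of degree* $\delta$ for $F$ is a program that has access to a read-only table, receives $x$, and returns $F(x)$. Each of its variables that depends on $x$ holds a polynomial in $x$ of degree at most $\delta$, whose coefficients are determined by the table and by the outcomes of earlier comparisons. A *comparison* tests the sign of such a variable, and is the only way in which $x$ affects control or addressing. The evaluator is *linear* if $\delta=1$. It has *cost* $(T,C)$, where $1\le C\le T$, if it takes at most $T$ steps, of which at most $C$ are comparisons.

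### 2.1 Eliminating One Variable

Parametric search computes roots, so we enlarge the class of evaluators, as Toledo does. An evaluator is *algebraic* if its comparisons and its output are specified by first-order formulas over the reals of bounded size, with constants computed by the program.

**Lemma 1** *Let $G(y,z)$ be continuous, and concave in $z\in[0,1]$. If $G$ has an algebraic evaluator of cost $(T,C)$, then $\max_zG(y,z)$ has one of cost $(O(TC),O(C^2))$.*

**Proof:** Given $y$, we simulate the evaluator with $z$ unknown. We maintain an open interval $I$, initially $(0,1)$, such that every $z\in I$ follows the simulated path and the closure of $I$ contains a maximizer.

The set of values $z$ satisfying the next comparison has $O(1)$ boundary points. For each boundary point $\beta$ in the current interval, we run the evaluator at $\beta$ and at $\beta\pm\epsilon$. A test at $\beta\pm\epsilon$ asks whether the condition holds for all sufficiently small $\epsilon>0$. This is a first-order statement, and a semi-algebraic condition has a constant truth value for small $\epsilon$.

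If neither neighboring value exceeds $G(y,\beta)$, then $\beta$ is a maximizer by concavity, and we return its value. Otherwise we keep the part of $I$ on the side of the larger value. When no boundary point remains in $I$, the comparison is resolved. If the simulation ends, we return the supremum of its output over $I$, which is the maximum by continuity.

Each formula that we use is built from $O(1)$ formulas of the given evaluator, so it has bounded size. We perform one simulation and $O(C)$ runs. ■

### 2.2 Eliminating a Block

The next lemma is the method of [5, 15]. That this method preserves linearity, and can therefore be nested, was pointed out in [6].

**Lemma 2** *Let $G(y,z)$ be continuous, and concave in $z\in[0,1]^r$. If $G$ has a linear evaluator of cost $(T,C)$, then $\max_zG(y,z)$ has one of cost $(O(TC^r),O(C^{r+1}))$.*

**Proof:** For a matrix $A$ with $r-i$ independent rows, let $G_A(y,u)$ be the maximum of $G(y,z)$ over the slice $\{z\in[0,1]^r:Az=u\}$, assumed non-empty. We show by induction on $i$ that $G_A$ has a linear evaluator of cost $(O(TC^i),O(C^{i+1}))$. For $i=0$ we substitute $z=A^{-1}u$.

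For $i>0$ we simulate the evaluator of $G$ at an unknown maximizer in the slice. A comparison asks for the sign of $a\cdot z-\beta$, where $\beta$ is affine in $y$. If $a$ is in the row space of $A$, this is a linear comparison in $(y,u)$.

Otherwise let $g(t)$ be the maximum subject to the additional equation $a\cdot z=t$. This is a concave function on an interval, whose endpoints are found with $O(1)$ comparisons. If $\beta$ is outside the interval, the answer is known. If not, we use the induction hypothesis to evaluate $g$ at $\beta$ and at those of $\beta\pm\epsilon$ that lie in the interval. Here $\epsilon$ only breaks ties, so the comparisons remain linear. Either $g(\beta)$ is the maximum and we return it, or all the maximizers lie strictly on one known side of the hyperplane.

If the simulation ends, its output is an affine function $p$. It equals $G$ on the part of the slice that satisfies the recorded strict inequalities, and this part contains the maximizers. Hence $G_A$ is the maximum of $p$ over the closure of this part, a polytope defined by $O(C)$ inequalities in an $i$-dimensional flat. We check each of its $O(C^i)$ candidate vertices, which are affine in $(y,u)$, in $O(C)$ steps. Together with the $O(C)$ recursive calls, this gives the stated cost. ■

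**Running time analysis.** If $F_j$ has an evaluator of cost $(O(TC^{n_j-1}),O(C^{n_j}))$, then the appropriate lemma gives one for $F_{j-1}$ with $n_j$ replaced by $n_j(d_j+1)=n_{j-1}$. When no variables remain, every formula has constant size and is handled in constant time by cylindrical decomposition [2]. This proves the upper bound.

**Theorem 1** *Let $F$ be nested concave of fixed type $(d_1,\dots,d_b)$, with an evaluator of fixed degree $\delta$ and cost $(T,C)$. If $\delta=1$, or if all $d_j=1$, then $\max F$ can be computed in time $O(TC^{n-1})$.*

## 3 The Idea in Two Dimensions

This section is informal, and the proofs do not depend on it. For type $(1,1)$ we want a function that can be evaluated by reading $O(k)$ cells, but cannot be maximized without reading $k^4$ cells.

We store a linked list of $k^4$ records at random addresses in a sparse table, and put the value of $\max F$ in the last record. An algorithm that has only the table must follow the list. The evaluator also has a point, and it treats the digits of the coordinates as guesses for addresses. Roughly speaking, the value of $F$ is determined by the first wrong guess, so the evaluator only has to reach the record that was guessed wrongly.

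The digits of $x_1$ guess the addresses of records $k^2,2k^2,3k^2,\dots$. This leaves two slow tasks. There are about $k^2$ digits to check, and after the last correct one there are $k^2$ pointers to follow.

The variable $x_2$ speeds up both tasks. Its leading digits guess the records $k^3,2k^3,\dots$, as far as $x_1$ is correct. These records store the correct prefixes of $x_1$, so that only $k$ digits of $x_1$ remain to be checked. The trailing digits of $x_2$ guess every $k$th record in the stretch where $x_1$ fails, so that only $k$ pointers remain to be followed.

Each time $x_1$ gains a correct digit, the correct trailing digits of $x_2$ change completely. Nested concavity allows this, since it does not restrict how the best $x_2$ moves with $x_1$. A third variable can now speed up all four tasks. Jumps of lengths $k,k^2,\dots,k^7$ are then controlled by $x_3,x_2,x_3,x_1,x_3,x_2,x_3$.

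## 4 Higher Dimensions

Fix a type and an integer $k\ge2$. Let $N=k^n$ and $K_j=k^{n_j}$, so that $K_0=N$, $K_b=k$ and $K_{j-1}=K_j^{d_j+1}$. The integers $0,\dots,N-1$ are called *nodes*. An interval $[p,q]$ has *tail* $p$ and *head* $q$, and it *covers* the nodes strictly between them.

### 4.1 Routes and Shortcuts

**Definition** For a node $q\ge1$, let $\lambda_j(q)$ be the largest power of $K_j$ that divides $q$. The *$j$-edge* into $q$ is $[q-\lambda_j(q),q]$. The *$j$-route* of $q$ is the path from $0$ to $q$ obtained by following $j$-edges backwards from $q$.

The $0$-route consists of unit steps. Going back along a $j$-edge decrements the lowest non-zero digit in base $K_j$. Hence a $b$-route has at most $n(k-1)$ edges.

**Definition** For $j\ge1$ and $q\ge 1$ write $\lambda_j(q)=K_j^{\gamma}\lambda_{j-1}(q)$, where $0\le\gamma\le d_j$. For each $c$ with $1\le c\le\gamma$, the interval
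$$[\,q-K_j^c\lambda_{j-1}(q),\ q\,]$$
is a *shortcut* of *level* $j$, and its *variable* is $x_{j,c}$.

The length of this shortcut is $k^s$, where $0<s<n$ and $s\equiv cn_j\pmod{n_{j-1}}$. So the length determines the level and the variable, and fewer than $n$ shortcuts have a given tail. All edges and shortcuts have the form $[ak^s,(a+1)k^s]$. Therefore any two of them are nested or have disjoint interiors.

**Lemma 3** *Let $q$ be a node.*

1. *For $j\ge1$, the nodes of the $j$-route of $q$ lie on its $(j-1)$-route. Each edge of the $j$-route is a shortcut of level $j$ or an edge of the $(j-1)$-route.*
2. *Let $e$ be a shortcut of level $j$ with head $q$. No node that is covered by $e$ and lies on the $(j-1)$-route of $q$ is the head of a shortcut with the same variable as $e$.*
3. *If a shortcut $f$ of level at most $j$ covers a node of the $j$-route of $q$, then it covers $q$.*

**Proof:** Let $e$ be a shortcut with head $q$ and variable $x_{j,c}$, and put $\lambda=\lambda_{j-1}(q)$. Since $K_j^c$ divides $q/\lambda$, for $0<t<K_j^c$ the number $q/\lambda-t$ is divisible neither by $K_j^c$ nor by $K_{j-1}$. Thus $\lambda_{j-1}(q-t\lambda)=\lambda$. So the $(j-1)$-route of $q$ descends through the nodes $q-t\lambda$ to the tail of $e$, and at each of these nodes $\gamma<c$. This proves part 2. Part 1 follows by induction along the route, because the $j$-edge into a node is either its $(j-1)$-edge or a shortcut of level $j$.

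For part 3, suppose that $f$ covers a node of the route but does not cover $q$. Then the route has an edge $[p',p]$ such that $f$ covers $p'$ and not $p$. This edge overlaps $f$ and does not contain it, so it is properly contained in $f$. Hence $p$ is the head of $f$, and $\lambda_j(p)$ is smaller than the length of $f$. But that length is a power of $K_j$ dividing $p$, a contradiction. ■

By part 1, every edge of a $j$-route is a unit step or a shortcut of level at most $j$.

**Definition** Let $e$ have level $j$ and head $q$. Consider the shortcuts with the same variable whose heads precede $q$ on the $(j-1)$-route of $q$. The last of them, if there is one, is the *predecessor* of $e$.

By part 2, the head of the predecessor is at most the tail of $e$.

### 4.2 The Function

Let $B=20N^2$ and $\eta=(4B)^{-N}$. An instance is specified by distinct *addresses* $v_0,\dots,v_{N-1}\in\{0,\dots,B-1\}$ with $v_0=0$, and by a number $\theta\in\{0,-\eta^N\}$.

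We give each shortcut $e$ a *window* and a *core*, in order of heads. The window is the core of the predecessor, or $[0,1]$ if there is no predecessor. Divide the window into $B$ equal parts, numbered from $0$. If $q$ is the head of $e$, write part number $v_q$ as $[m_e-4\rho_e,\,m_e+4\rho_e]$. The core is $[m_e-\rho_e,\,m_e+\rho_e]$. A chain of predecessors has fewer than $N$ members, so $\rho_e\ge\eta$.

If $x_{j,c}$ is the variable of $e$, let
$$\Delta_e(x)=|x_{j,c}-m_e|/\rho_e .$$
We say that $e$ is *open* at $x$ if $\Delta_e(x)<4$, and *missed* if $\Delta_e(x)>2$. A shortcut can be both. This overlap will let us make $F$ continuous.

For a shortcut $e$ of level $j$ with head $q$, let $P_e$ be the set of shortcuts on the $(j-1)$-route of $q$. Let $Q_e$ be the set of shortcuts of level less than $j$ that cover $q$. Writing $t_+=\max(t,0)$, we define
$$\pi_e=\sum_{f\in P_e}(\Delta_f-2)_+ +\sum_{f\in Q_e}(4-\Delta_f)_+ ,\qquad \varphi_e=\eta^q(1-\Delta_e)+\pi_e ,$$
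and
$$F(x)=\min\{\theta,\ \min_e\varphi_e(x)\}.$$

The first term of $\varphi_e$ draws the variable of $e$ towards its core. The term $\pi_e$ depends only on the blocks before $j$, and it lifts this requirement when those blocks make $e$ irrelevant. It vanishes exactly when no member of $P_e$ is missed and no member of $Q_e$ is open. Since $\Delta_e\le1/\eta$ on the cube,
$$\varphi_e\ \ge\ -\eta^{q-1}+\pi_e. \tag{1}$$

**Lemma 4** *The function $F$ is continuous, piecewise linear, and nested concave of type $(d_1,\dots,d_b)$. Its maximum is $\theta$, and every local maximum is global.*

**Proof:** Continuity and piecewise linearity are clear. Let $G_j$ be the minimum of $\theta$ and of the functions $\varphi_e$ of level at most $j$. It depends only on $x_1,\dots,x_j$, and it is concave in $x_j$.

Fix $x_1,\dots,x_{j-1}$. We claim that some value $z_j$ of $x_j$ makes every $\varphi_e$ of level $j$ non-negative. Call a shortcut $e$ of level $j$ *live* if $\pi_e<1$. By (1), the others satisfy $\varphi_e\ge0$ for every $x_j$.

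Let $e,e'$ be live, with heads $q<q'$. If $q$ is not on the $(j-1)$-route of $q'$, then it is covered by a shortcut $f$ of that route. Then $f\in Q_e\cap P_{e'}$, and
$$\pi_e+\pi_{e'}\ \ge\ (4-\Delta_f)_++(\Delta_f-2)_+\ \ge\ 2,$$
a contradiction. So $q$ is on the route. If $e$ and $e'$ have the same variable, it follows that $e$ is reached from $e'$ by repeatedly taking predecessors. The cores of the live shortcuts of each variable are therefore nested. We place each variable in the innermost of these cores, or anywhere if there is none. This proves the claim.

Since $G_j\le G_{j-1}\le0$, the claim gives $\max_{x_j}G_j=G_{j-1}$. Hence $F_j=G_j$ for all $j$, so $F$ is nested concave and $\max F=G_0=\theta$.

Finally, suppose that $F(x)<\theta$. For each $j$ take the point $z_j$ that belongs to $x_1,\dots,x_{j-1}$, and replace $x_j$ by $x_j+\epsilon^{b+1-j}(z_j-x_j)$. Let $e$ have level $j$ and satisfy $\varphi_e(x)=F(x)<0$. By concavity, the move in block $j$ alone increases $\varphi_e$ by at least $\epsilon^{b+1-j}|F(x)|$. Since $\varphi_e$ is Lipschitz, the moves in earlier blocks change it by $o(\epsilon^{b+1-j})$ as $\epsilon\to0$. So for small $\epsilon$ every term attaining the minimum increases, and $x$ is not a local maximum. ■

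### 4.3 How is $F$ Evaluated?

For $p<N-1$, define the *truncation* $F^p$ by deleting from the formula for $F$ all shortcuts with heads beyond $p$, both from the minimum and from the sums, and replacing $\theta$ by $0$. It depends only on $v_0,\dots,v_p$. Put $F^{N-1}=F$.

Given $x$, the *walk* starts at node $0$. From node $p$ it moves along the longest open shortcut with tail $p$, or to $p+1$ if there is none. It stops after $n(k-1)+1$ moves, or earlier if it reaches $N-1$.

**Lemma 5** *If the walk of $x$ stops at $q$, then $F(x)=F^q(x)$.*

**Proof:** Assume that $q<N-1$, since otherwise there is nothing to prove.

We first show that the walk never visits a node covered by an open shortcut $f$. The first move into such a node would overlap $f$ without containing it, so it would be properly contained in $f$. It starts at a node that $f$ does not cover, which must then be the tail of $f$. This contradicts the choice of the longest open shortcut.

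Next, the $b$-route of $q$ contains a missed shortcut. Otherwise all its shortcuts are open, so the walk visits only nodes of this route. It then reaches $q$ in at most $n(k-1)$ moves, which is too few.

Let $j$ be least such that the $j$-route of $q$ contains a missed shortcut $e$, and let $q'\le q$ be the head of $e$. Then $j\ge1$. By Lemma 3(1), $e$ has level $j$ and $q'$ lies on the $(j-1)$-route of $q$. The members of $P_e$ belong to this route, so none of them is missed. The members of $Q_e$ cover $q$ by Lemma 3(3), so none of them is open. Therefore $\pi_e(x)=0$, and
$$\varphi_e(x)<-\eta^{q'}\le-\eta^q .$$

On the other hand $\theta\ge-\eta^q$, and by (1) every $\varphi_f$ with head beyond $q$ is at least $-\eta^q$. Deleting these terms from the minimum and replacing $\theta$ by $0$ does not change its value at $x$.

It remains to consider the terms deleted from a sum $\pi_g$, where $g$ has head at most $q$. Such a term belongs to a shortcut $f\in Q_g$ with head beyond $q$. This $f$ covers $q$, so it is not open, and its term vanishes at $x$. ■

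Each $F^p$ is the minimum of $O(N)$ functions, all of which are affine on the boxes of a grid formed by $O(N)$ axis-parallel hyperplanes. For every box and every pair of functions, add the hyperplane on which the two affine pieces agree, if there is one. Then $F^p$ is affine on each face of an arrangement of $N^{O(1)}$ hyperplanes.

Dobkin and Lipton [7] showed that, in fixed dimension, a point can be located in an arrangement of $h$ hyperplanes by a search tree with linear comparisons, depth $O(\log h)$ and size $h^{O(1)}$. Storing the affine pieces at the leaves, we obtain a tree of depth $O(\log k)$ that evaluates $F^p$. All its constants are rational.

The table consists of $B$ slots of equal size, and a header that is the same for all instances. Slot $v_p$ holds *record* $p$, and the other slots are blank. Record $p$ contains:

1. the number $p$, and the address $v_{p+1}$ if $p<N-1$;
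2. the head, the variable and the window of every shortcut with tail $p$;
3. the search tree for $F^p$.

The head of a predecessor is at most the tail of its successor, so the windows in record $p$ depend only on $v_0,\dots,v_p$. Hence for $p<N-1$, *record $p$ depends only on $v_0,\dots,v_{p+1}$*. Only the last record depends on $\theta$.

The evaluator performs the walk, holding the record of its current node. To test a shortcut $e$ with head $q$, it uses binary search to find the part of the window whose interior contains the variable of $e$. If there is no such part, then $e$ is not open. If it is part $v$, then $e$ is open exactly when $v=v_q$, that is, when slot $v$ holds record $q$. One read decides this, and if the answer is positive the evaluator has found the record of $q$. At the end of the walk it uses the search tree in its current record. By Lemma 5 the result is $F(x)$.

**The running time.** The walk has $O(k)$ moves, each with $O(1)$ reads and $O(\log B)=O(\log k)$ steps. Thus the evaluator is linear, reads $O(k)$ cells, and takes $O(k\log k)$ steps. The table has $k^{O(1)}$ cells.

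### 4.4 Reaching the Last Record

**Lemma 6** *Choose the addresses and $\theta$ uniformly at random. An algorithm that reads fewer than $N$ cells determines $\theta$ with probability less than $2/3$.*

**Proof:** We may assume that the algorithm is deterministic, and that each read reveals an entire slot. Call a read *lucky* if it finds a record $p\ge1$ before record $p-1$ has been seen.

Until the first lucky read, the records seen form an initial segment of the list. They depend only on their own addresses and on the next one. Conditioned on these addresses and on the slots found blank, the remaining addresses are uniformly distributed among at least $B-2N$ other slots. So the probability that some read is lucky is at most $N\cdot N/(B-2N)\le1/18$.

Without a lucky read the algorithm does not see record $N-1$, and its run does not depend on $\theta$. It therefore succeeds with probability at most $1/2+1/18<2/3$. ■

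To treat $T$ and $C$ separately, we slow down all access to the table. Encode its entries by non-negative integers below a modulus $\mu$ common to all instances. Replace each cell by $\ell$ cells holding uniformly random residues whose sum modulo $\mu$ is the original content. For some constant $a\ge1$, the evaluator now takes at most $ak(\ell+\log k)$ steps and makes at most $ak\log k$ comparisons.

Any $\ell-1$ of the residues of a cell are uniform and independent of its content. So an algorithm that reads $R$ new cells can be simulated by one that reads at most $R/\ell$ original cells: it answers at random until the last residue of a cell is requested. By Lemma 6, success with probability $2/3$ requires $R\ge\ell N$.

Given $T\ge C$ with $C$ large, take
$$k=\lfloor C/(2a\log C)\rfloor,\qquad \ell=\lfloor T/(2ak)\rfloor\ge1 .$$
The evaluator has cost $(T,C)$, and $\ell N=\ell k^n=\Omega(Tk^{n-1})$. Together with Lemma 4, this proves our main result.

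**Theorem 2** *Fix a type $(d_1,\dots,d_b)$, and let $n=\prod_j(d_j+1)$. There is a linear evaluator $\mathcal A$ such that, for all sufficiently large $C$ and all $T\ge C$, some family of tables with $T^{O(1)}$ cells has the following properties.*

1. *On each table, $\mathcal A$ has cost $(T,C)$ and computes a continuous piecewise linear function $F$ that is nested concave of the given type, and whose local maxima are all global.*
2. *Every randomized algorithm that decides whether $\max F=0$, with probability at least $2/3$ on each table, reads $\Omega(T(C/\log C)^{n-1})$ cells in the worst case.*

The same bound holds for finding a maximizer, since one more evaluation then gives the maximum. Combining the two theorems for blocks of size one gives the following.

**Corollary 3** *Fix $d$ and $\delta\ge1$. For nested concave functions of type $(1,\dots,1)$, given by evaluators of degree $\delta$ and cost $(T,C)$ with tables of polynomial size, the worst-case time to compute the maximum is $O(TC^{2^d-1})$ and, for large $C$, $\Omega(T(C/\log C)^{2^d-1})$.*

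## 5 Conclusions and Open Problems

With linear comparisons, the exponent of parametric search is determined by which variables are jointly concave. It ranges from $n=d+1$ for one block to $n=2^d$ for $d$ blocks. The only terms of our functions that can violate joint concavity are the sums $\pi_e$, and these are what allow a variable to be reused. Any improvement of Toledo's exponent for concave functions must use a property that nested concave functions lack. Some questions remain.

- Theorems 1 and 2 differ by a factor of $(\log C)^{n-1}$. What is the correct power of the logarithm?
- Does the exponent $2^d$ persist for functions that are nested concave for every ordering of the variables?
- Our evaluators read a small part of a large table. Can the same exponent be proved, under a standard complexity assumption, for evaluators whose entire input has size $O(T)$?

## References

[1] T. Abbott, D. Kane and P. Valiant, On algorithms for Nash equilibria, manuscript, 2004.

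[2] D.S. Arnon, G.E. Collins and S. McCallum, Cylindrical algebraic decomposition I: the basic algorithm, *SIAM J. Comput.* **13** (1984), 865–877.

[3] E. Batziou, J. Fearnley, A. Hollender and R. Savani, No polynomial-time algorithm for Tarski fixed points unless cryptographic assumptions fail, arXiv:2611.27977, 2026.

[4] N. Bitansky, O. Paneth and A. Rosen, On the cryptographic hardness of finding a Nash equilibrium, *Proc. 56th IEEE Symp. on Foundations of Computer Science*, 2015.

[5] E. Cohen and N. Megiddo, Maximizing concave functions in fixed dimension, Research Report RJ 7656 (71103), IBM Almaden Research Center, 1990.

[6] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder and R. Weismantel, Block-structured integer and linear programming in strongly polynomial and near linear time, arXiv:2002.07745, 2020.

[7] D. Dobkin and R.J. Lipton, Multidimensional searching problems, *SIAM J. Comput.* **5** (1976), 181–186.

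[8] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, *Proc. 11th Innovations in Theoretical Computer Science Conf.*, 2020.

[9] J. Fearnley, S. Gordon, R. Mehta and R. Savani, Unique end of potential line, *J. Comput. System Sci.* **114** (2020), 1–35.

[10] D. Fernández-Baca, On nonlinear parametric search, *Algorithmica* **30** (2001), 1–11.

[11] B. Liu and Z. Wang, Dimension amplification for Tarski fixed-point query lower bounds, arXiv:2610.05644, 2026.

[12] N. Megiddo, Applying parallel computation algorithms in the design of serial algorithms, *J. ACM* **30** (1983), 852–865.

[13] N. Megiddo, The weighted Euclidean 1-center problem, *Math. of Operations Research* **8** (1983), 498–504.

[14] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

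[15] C.H. Norton, S.A. Plotkin and É. Tardos, Using separation algorithms in fixed dimension, *J. of Algorithms* **13** (1992), 79–98.

[16] W. Pugh, Skip lists: a probabilistic alternative to balanced trees, *Comm. ACM* **33** (1990), 668–676.

[17] S. Toledo, Maximizing non-linear concave functions in fixed dimension, *Proc. 33rd IEEE Symp. on Foundations of Computer Science*, 1992.
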